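# Sauer's Lemma for the Natarajan Dimension Is Tight up to Logarithms in Every Dimension, Given Enough Coordinates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Haussler and Long proved that a subset of $\{0,\dots,N\}^m$ of Natarajan dimension $d$ has at most $\sum_{i\le d}\binom mi\binom{N+1}2^i$ elements, and asked for tight bounds. We show that for every $d\ge1$ and all $m\ge d(N+1)$, their bound is attained up to a factor $O(\log^2(2N+2))^d$. In particular, dimension one already allows $\Omega(mN^2/\log^2N)$ vectors when $m>N$. The construction is explicit. As an application, we determine up to logarithmic factors the largest packing numbers of classes of any fixed Natarajan dimension $d$, at scales below $1/(d(N+1))$.

## Contents

1. Introduction
2. Proofs of the results
3. An application
4. Conclusion

References

## 1. Introduction

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm. The symbols $c_0,c_1,c_2$ denote positive absolute constants. Let $d,m,N_1,\dots,N_m$ be positive integers with $d\le m$, and let

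$$F\subseteq\prod_{i=1}^m\{0,\dots,N_i\}.$$

For a set $I$ of indices, $F_{|I}$ is the projection of $F$ onto $I$.

We say that $F$ *N-shatters* $I$ if there are two-element sets $V_i$, $i\in I$, with $\prod_{i\in I}V_i\subseteq F_{|I}$. The *Natarajan dimension* N-dim$(F)$ is the largest size of such an $I$ [Nat89]. Let $N_{\max}(d,m,N_1,\dots,N_m)$ be the largest size of an $F$ with N-dim$(F)\le d$. When every $N_i$ equals $N$, we abbreviate this to $N_{\max}(d,m,N)$.

Sauer's lemma [Sau72] determines this quantity when $N=1$. For larger alphabets, Haussler and Long proved the following.

**Theorem 1.1 ([HL91]):** *With $S$ ranging over the subsets of $\{1,\dots,m\}$ of size at most $d$,*

$$\sum_S\prod_{i\in S}N_i\;\le\;N_{\max}(d,m,N_1,\dots,N_m)\;\le\;\sum_S\prod_{i\in S}\binom{N_i+1}2 .$$

Denote the upper bound by $H$. For equal alphabets, fixed $d$ and large $m$, the two sides have orders $m^dN^d$ and $m^dN^{2d}$. Haussler and Long showed that the left side is the exact answer for the pseudo dimension and the graph dimension. They left the case of the Natarajan dimension open.

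Later work has concentrated on $d=1$.

- For $m=2$, the problem is to count the edges of a bipartite graph with no 4-cycle, and the answer has order $N^{3/2}$ (see [KST54]).
- Fischer and Matoušek [FM01] obtained a lower bound of order $mN^{3/2}$, and the exact value $3m$ for $N=2$. For $m=3$ they proved an upper bound of order $N^{7/4}$.
- For $m=3$, Coulter, Matthews and Timmons [CMT18] raised the lower exponent to $5/3$, and Fang and Xu [FX26] raised it to $17/10$.

Products of copies of the last example give order $m^dN^{17d/10}$ for fixed $d$. This is the best published lower bound that we know of.

In another direction, Hanneke, Meng, Moran and Shaeiri [HMMS26] obtained an exact Sauer lemma by changing the dimension. A *pseudo-cube* on $I$ is a nonempty set of vectors indexed by $I$ in which every vector has, for every $i\in I$, a *neighbor* that differs from it at $i$ only. The *DS dimension* DS-dim$(F)$ is the largest size of an $I$ for which $F_{|I}$ contains a pseudo-cube [DS14]. They proved that a subset of $\{0,\dots,N\}^m$ of DS dimension $d$ has at most $\sum_{i\le d}\binom miN^i$ elements.

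We show that, for the Natarajan dimension and sufficiently many coordinates, the upper bound in Theorem 1.1 is the correct one up to logarithms. The main work is in dimension one.

**Theorem 1.2:** *For every integer $k\ge2$ there are $g\le k$ and $G\subseteq\{0,\dots,k-1\}^g$ with N-dim$(G)\le1$, DS-dim$(G)\le2$ and*

$$|G|\ge\max\left\{2,\;\frac{c_0\,g\,k^2}{\log^2(2k)}\right\}.$$

*If $k=2^{2^t-1}$ for an integer $t\ge1$, one can take $g=k/\log(2k)$ and $|G|=2gk^2/\log^2(2k)$.*

From this we obtain our main result.

**Theorem 1.3:** *Suppose that every integer $n$ that occurs among $N_1,\dots,N_m$ occurs at least $d(n+1)$ times. Let $N=\max_iN_i$. Then*

$$\left(\frac{c_1}{\log^2(2N+2)}\right)^dH\;\le\;N_{\max}(d,m,N_1,\dots,N_m)\;\le\;H .$$

*The lower bound is attained by a set whose DS dimension is at most $2d$.*

**Corollary 1.4:** *For all $d,N\ge1$ and $m\ge d(N+1)$,*

$$\left(\frac{c_2\,mN^2}{d\log^2(2N+2)}\right)^d\;\le\;N_{\max}(d,m,N)\;\le\;\left(\frac{e\,mN^2}{d}\right)^d .$$

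Proof: For equal alphabets,

$$\left(\frac{mN^2}{2d}\right)^d\le\binom md\binom{N+1}2^d\le H\le\left(\frac{em}{d}\right)^dN^{2d}.$$

Now apply Theorem 1.3. □

Thus, for each fixed $d$ and $m\ge d(N+1)$, we have $N_{\max}(d,m,N)=m^dN^{2d-o(1)}$ as $N\to\infty$. There is no loss in the power of $m$, and $d$ need not be large.

The result also gives a sharp contrast with [HMMS26]. A set of DS dimension one has at most $1+mN$ elements. For $m>N$, a set of Natarajan dimension one and DS dimension two can have $\Omega(mN^2/\log^2N)$.

## 2. Proofs of the results

We use three simple facts.

1. A subset of an N-shattered set is N-shattered.
2. Given a pseudo-cube on $I$ and a set $J\subseteq I$, the vectors that agree with a fixed one outside $J$ project to a pseudo-cube on $J$.
3. Permuting the values in any one coordinate changes neither dimension.

Call a nonempty set $G$ of vectors a *$k$-system* if

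- its entries come from an alphabet of at most $k$ values,
- N-dim$(G)\le1$ and DS-dim$(G)\le2$, and
- the entries of each vector of $G$ are pairwise distinct.

The last condition is needed for the induction. It also implies that a $k$-system has at most $k$ coordinates.

Our first lemma is the heart of the paper. Like the classical graphs with no 4-cycle, it uses the incidences of an affine plane. We place copies of a given system at each point of the plane, reading its values as the slopes of lines through that point. The coordinates are arranged so that two of them lie in a common copy only for the points of one vertical line.

**Lemma 2.1:** *Let $q$ be a prime power, and let $G$ be a $q$-system with $g$ coordinates. Then there is a $2q^2$-system with $qg$ coordinates and $q^3|G|$ vectors.*

Proof: Identify both the alphabet of $G$ and its index set $C$ with subsets of the field $\mathbf F_q$. This is possible since $g\le q$.

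The new index set is $\mathbf F_q\times C$, and we say that the index $(r,c)$ lies in *column* $c$. The new alphabet consists of the $q^2$ points of $\mathbf F_q^2$ and the $q^2$ non-vertical lines of $\mathbf F_q^2$. All lines below are non-vertical.

For $z=(x,y)\in\mathbf F_q^2$, $\rho\in\mathbf F_q$ and $h\in G$, define a vector $f=f^{z,\rho,h}$ by

$$f_{(r,c)}=\begin{cases}\text{the line through $z$ with slope $h_c$}&\text{if }r-cx=\rho,\\ \text{the point $z$}&\text{otherwise.}\end{cases}$$

We call $z$ the *center* of $f$. Let $F$ be the set of all these vectors.

Each column of $f$ contains exactly one line and $q-1\ge1$ points. The points determine $z$, the position of a line then determines $\rho$, and the slopes determine $h$. Hence $|F|=q^3|G|$.

The entries of $h$ are distinct, so any two lines in $f$ have different slopes and meet only at $z$.

Say that $x\in\mathbf F_q$ *joins* the distinct indices $i=(r,c)$ and $j=(r',c')$ if $r-cx=r'-c'x$. If $c=c'$, no $x$ joins them. If $c\ne c'$, exactly one does.

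Suppose that $(\alpha,\beta)=(f_i,f_j)$ for some $f\in F$. The definition of $f$ gives the following.

**(a)** If $\alpha$ and $\beta$ are both points, they are equal.

**(b)** If one is a point and the other a line, then the point lies on the line, and its abscissa does not join $i$ and $j$.

**(c)** If both are lines, they meet in exactly one point, and its abscissa joins $i$ and $j$. In this case $c\ne c'$, and their slopes are $h_c$ and $h_{c'}$ for some $h\in G$.

These statements are symmetric in $i$ and $j$.

**Claim 2.2:** *N-dim$(F)\le1$.*

Proof (of Claim 2.2): Suppose that all four pairs in $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ occur at two indices $i=(r,c)$ and $j=(r',c')$, where $\alpha\ne\alpha'$ and $\beta\ne\beta'$.

Assume first that $\alpha$ and $\alpha'$ are both points. By (a), neither $\beta$ nor $\beta'$ is a point. By (b), they are then two distinct lines through two distinct points, which is impossible. By symmetry, $\beta$ and $\beta'$ are not both points either.

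We may therefore assume that $\alpha$ and $\beta$ are lines. By (c), they meet in a single point $z_0$. Its abscissa $x_0$ is the unique element that joins $i$ and $j$. By (b), neither $\alpha'$ nor $\beta'$ equals $z_0$.

If $\alpha'$ and $\beta'$ are both points, then they are equal by (a). By (b), this point lies on both $\alpha$ and $\beta$, so it is $z_0$. This is a contradiction.

So, by symmetry, we may assume that $\alpha'$ is a line. By (c), it meets $\beta$ in a point with abscissa $x_0$. The only such point of $\beta$ is $z_0$. Hence $\alpha\cap\alpha'=\{z_0\}$.

If $\beta'$ were a point, it would lie on both $\alpha$ and $\alpha'$ by (b), and so would equal $z_0$. Thus $\beta'$ is a line. By (c) it meets $\alpha$ at abscissa $x_0$, that is, at $z_0$.

All four values are now lines through $z_0$. Therefore $\alpha$ and $\alpha'$ have different slopes, and so do $\beta$ and $\beta'$. By (c), these two pairs of slopes show that $G$ N-shatters $\{c,c'\}$. This contradicts N-dim$(G)\le1$. □

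**Claim 2.3:** *DS-dim$(F)\le2$.*

Proof (of Claim 2.3): Suppose that the projection of $F$ onto three indices contains a pseudo-cube $P$. Any two entries of a vector of $F$ determine its center. So each element of $P$ has a well-defined center, which it shares with all of its neighbors.

Suppose that an element of $P$ with center $z$ has a line at $i$ and a point at $j$. By (b), the abscissa of $z$ does not join $i$ and $j$. Consider a neighbor that differs from this element at $j$. It has center $z$ and a line at $i$, so it must have the point $z$ at $j$. It therefore does not differ at $j$, a contradiction.

Hence each element of $P$ consists only of points or only of lines. An element consisting of points has no neighbor, since the neighbor would also consist of points and would have the same center. So every element consists of lines, and the three indices lie in different columns.

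The elements of $P$ with any one fixed center form a pseudo-cube. Replacing lines by their slopes turns it into a pseudo-cube in the projection of $G$ onto three indices. This contradicts DS-dim$(G)\le2$. □

It remains to make the entries of each vector distinct. In coordinate $(r,c)$, replace each point $z$ by $z+(r,c)$, and leave the lines as they are. This permutes the alphabet in each coordinate, so it preserves the size of $F$ and both dimensions. The points in any one vector are now distinct, and its lines were distinct already. The result is the required $2q^2$-system. □

We now iterate the lemma.

Proof (of Theorem 1.2): For $k\ge2$, let $\psi(k)$ be the maximum of

$$\frac{|G|\log^2(2k)}{g\,k^2}$$

over all $k$-systems $G$, where $g$ is the number of coordinates of $G$.

A single coordinate taking $k$ values is a $k$-system. Hence every maximizing system has $|G|\ge gk\ge2$, and $\psi(k)\ge4/7$ for $2\le k\le7$. For the first assertion it suffices to bound $\psi$ below by a positive constant.

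Let $q$ be a prime power with $2q^2\le k$. Lemma 2.1 multiplies the ratio $|G|/g$ by $q^2$, and $\log(2k)\ge2\log(2q)$. Therefore

$$\psi(k)\ge\left(\frac{2q^2}{k}\right)^2\psi(q).\tag{2.1}$$

By the prime number theorem with its classical error term (see [MV07]), the interval $(x-x/\ln x,\,x]$ contains a prime for all large $x$. So there is an absolute constant $B$ such that, for every real $x\ge2$, the largest prime not exceeding $x$ is at least $x\,e^{-B/\ln x}$.

Put $k_0=k$. As long as $k_s\ge8$, let $x_s=\sqrt{k_s/2}$, and let $k_{s+1}$ be the largest prime not exceeding $x_s$. The sequence ends at a value between 2 and 7. By (2.1),

$$\psi(k_s)\ge e^{-4B/\ln x_s}\,\psi(k_{s+1}).$$

Every $x_s$ is at least 2, and $x_{s+1}\le\sqrt{x_s}$. Hence $\sum_s1/\ln x_s\le2/\ln2$, and

$$\psi(k)\ge\tfrac47\,e^{-8B/\ln2}.$$

For the second assertion, let $\kappa_t=2^{2^t-1}$, so that $\kappa_{t+1}=2\kappa_t^2$ and $\log(2\kappa_t)=2^t$. Start with the $2$-system that has one coordinate and two vectors. Apply Lemma 2.1 with $q=\kappa_1,\kappa_2,\dots$ in turn. By induction, the resulting $\kappa_t$-system has $\kappa_t/2^t$ coordinates and $2\kappa_t^3/8^t$ vectors, as claimed. □

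To pass to higher dimension, we use the Hamming ball of [HL91], with each coordinate replaced by a block of coordinates.

**Lemma 2.4:** *Let $I_1,\dots,I_p$ be disjoint subsets of $\{1,\dots,m\}$. For each $b$, let $G_b$ be a nonempty subset of $\prod_{i\in I_b}\{0,\dots,N_i\}$ with N-dim$(G_b)\le1$ and DS-dim$(G_b)\le2$. Then there is $F\subseteq\prod_{i=1}^m\{0,\dots,N_i\}$ with N-dim$(F)\le d$, DS-dim$(F)\le2d$ and*

$$|F|\ge\sum_{T\subseteq\{1,\dots,p\},\ |T|=d}\ \prod_{b\in T}(|G_b|-1).$$

Proof: Fix a vector $o$ whose restriction to each $I_b$ lies in $G_b$. Let $F$ consist of the vectors that

- agree with $o$ outside the blocks,
- restrict to an element of $G_b$ on each $I_b$, and
- differ from $o$ on at most $d$ blocks.

Counting the vectors that differ from $o$ on exactly $d$ blocks gives the bound on $|F|$.

Suppose that $F_{|I}$ contains a pseudo-cube. Choose an element of it that differs from $o$ at as many indices as possible. It differs from $o$ at every index of $I$, since otherwise one of its neighbors would do better. Hence $I$ lies in the union of at most $d$ blocks. Each block contains at most two indices of $I$, because DS-dim$(G_b)\le2$. So $|I|\le2d$.

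If $I$ is N-shattered, the witnessing product is a pseudo-cube, so again $I$ lies in at most $d$ blocks. Now each block contains at most one index of $I$, and $|I|\le d$. □

Proof (of Theorem 1.3): The upper bound is Theorem 1.1. For the lower bound, put

$$L=\log(2N+2),\qquad W=\sum_{i=1}^m\binom{N_i+1}2 .$$

Suppose that the value $n$ occurs $m_n\ge d(n+1)$ times among the $N_i$. Let $G_n$ be the set given by Theorem 1.2 for $k=n+1$, and let $g_n\le n+1$ be its number of coordinates. Among the indices $i$ with $N_i=n$, choose $p_n=\lfloor m_n/g_n\rfloor$ disjoint blocks of size $g_n$, and put a copy of $G_n$ on each.

We have $p_n\ge d$, $p_n\ge m_n/(2g_n)$ and $|G_n|-1\ge|G_n|/2$. Therefore

$$w_n:=p_n(|G_n|-1)\ge\frac{c_0\,m_n(n+1)^2}{4L^2}\ge\frac{c_0}{2L^2}\,m_n\binom{n+1}2 ,$$

and so $\sum_nw_n\ge c_0W/(2L^2)$.

Let $F$ be the set that Lemma 2.4 gives for all of these blocks together. For $0\le j\le p$ we have $\binom pj\ge p^j/(e^jj!)$. Summing over all choices of nonnegative integers $d_n$ with $\sum_nd_n=d$, we obtain

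$$|F|\ge\sum_{(d_n)}\prod_n\binom{p_n}{d_n}(|G_n|-1)^{d_n}\ge e^{-d}\sum_{(d_n)}\prod_n\frac{w_n^{d_n}}{d_n!}=\frac{e^{-d}}{d!}\Big(\sum_nw_n\Big)^d .$$

On the other hand, $W\ge m\ge2d$, so

$$H\le\sum_{i=0}^d\frac{W^i}{i!}\le\frac{2W^d}{d!}.$$

Together these give

$$|F|\ge\frac12\left(\frac{c_0}{2eL^2}\right)^dH\ge\left(\frac{c_0}{4eL^2}\right)^dH .$$

This proves the theorem with $c_1=c_0/(4e)$. □

## 3. An application

Sauer-type bounds usually enter proofs of uniform convergence through covering and packing numbers. We show that, at small scales, the dependence on $N$ that these numbers inherit from Theorem 1.1 is essentially unavoidable.

A subset of $\{0,\dots,N\}^m$ is *$\epsilon$-separated* if any two of its elements differ in at least $\epsilon m$ coordinates. Let $\mathcal M(\epsilon,d,N)$ be the supremum, over all $m$, of the sizes of $\epsilon$-separated sets of Natarajan dimension at most $d$.

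**Theorem 3.1:** *Let $d,N\ge1$ and $0<\epsilon\le1/(d(N+1))$, and put $A=9N^2/\epsilon$. Then*

$$\left(\frac{c_2N^2}{2\epsilon d\log^2(2N+2)}\right)^d\;\le\;\mathcal M(\epsilon,d,N)\;\le\;(2A\ln A)^d .$$

Proof: For the lower bound, take $m=\lfloor1/\epsilon\rfloor$. Then $m\ge d(N+1)$ and $m\ge1/(2\epsilon)$. Every subset of $\{0,\dots,N\}^m$ is $\epsilon$-separated, so Corollary 1.4 applies directly.

The upper bound is the sampling argument of Dudley [Dud78], which we include for comparison. Let $F$ be $\epsilon$-separated, with N-dim$(F)\le d$ and $|F|=u^d$. We may assume that $u\ge e$. Put $s=\lceil2\epsilon^{-1}\ln|F|\rceil$, so that

$$d\le s\le3\epsilon^{-1}d\ln u .$$

Draw $s$ indices independently and uniformly at random. Two given elements of $F$ agree on all of them with probability at most $e^{-\epsilon s}\le|F|^{-2}$. So some set of at most $s$ indices distinguishes all the elements of $F$.

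Theorem 1.1 now gives $u^d\le(esN^2/d)^d$, and hence $u\le A\ln u$. The function $u/\ln u$ increases for $u\ge e$, and it is at least $A$ at $u=2A\ln A$. Therefore $u\le2A\ln A$. □

So for fixed $d$, and $\epsilon$ in this range, the largest packing number is $(N^2/\epsilon)^d$ up to logarithmic factors. For the pseudo dimension or the graph dimension, the same sampling argument, applied to the exact bounds of [HL91], gives at most $(N/\epsilon)^d$ up to logarithmic factors.

## 4. Conclusion

We have shown that the upper bound of Haussler and Long for the Natarajan dimension is tight up to a factor $O(\log^2(2N+2))^d$ whenever $m\ge d(N+1)$. In this range it has the correct powers of both $m$ and $N$, for every $d$. Two questions are not settled here.

The first is the logarithmic factor. In Lemma 2.1, half of the new values are points, and this costs a factor of 4 against the bound of Theorem 1.1. The lemma is applied about $\log\log N$ times, which accounts for the factor $\log^2N$. We do not know whether $N_{\max}(1,m,N)$ can reach a constant multiple of $mN^2$ for arbitrarily large $N$.

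The second is the case of few coordinates. Some lower bound on $m$ is necessary, as the upper bounds for $m=2$ and $m=3$ show, but we do not know how far $d(N+1)$ can be reduced. The case $m=d+1$ is the box problem of Erdős [Erd64], to which our construction contributes nothing.

## References

[CMT18] R.S. Coulter, R.W. Matthews and C. Timmons. Planar polynomials and an extremal problem of Fischer and Matoušek. *Journal of Combinatorial Theory, Series B*, 128:96-103, 2018.

[DS14] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *Proceedings of the 27th Conference on Learning Theory*, 2014.

[Dud78] R.M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899-929, 1978.

[Erd64] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183-190, 1964.

[FM01] P. Fischer and J. Matoušek. A lower bound for families of Natarajan dimension $d$. *Journal of Combinatorial Theory, Series A*, 95:189-195, 2001.

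[FX26] C. Fang and R. Xu. On the maximum number of triangles in tripartite graphs with no 4-cycles between any two parts. arXiv:2609.06594, 2026.

[HL91] D. Haussler and P. Long. *A Generalization of Sauer's Lemma.* Technical Report UCSC-CRL-90-15, University of California at Santa Cruz, 1991. Journal version: *Journal of Combinatorial Theory, Series A*, 71:219-240, 1995.

[HMMS26] S. Hanneke, Q. Meng, S. Moran and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[KST54] T. Kővári, V.T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50-57, 1954.

[MV07] H.L. Montgomery and R.C. Vaughan. *Multiplicative Number Theory I: Classical Theory.* Cambridge University Press, 2007.

[Nat89] B.K. Natarajan. *Some Results on Learning.* Technical Report CMU-RI-TR-89-6, Carnegie Mellon, 1989.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145-147, 1972.
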